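# Optimal Rates for Bootstrapping the Algorithmic Error of Randomized Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can one run of a randomized ensemble reveal the run-to-run distribution of its own error? Let $\mathrm{Err}_t$ be the prediction error of a plurality vote of $t$ i.i.d. classifiers, with the training data held fixed. Lopes proved that resampling the classifiers consistently estimates the centered law of $\mathrm{Err}_t$. His theorem gives no rate, treats the test distribution as known, and assumes a "first order model" in which each classifier is determined by one uniform threshold. We prove a non-asymptotic version for any number of classes, under a weaker condition that concerns only the decision boundary. In Wasserstein distance, a non-degenerate normal limit is approached at the optimal rate $t^{-1/2}$. With $m$ held-out points, the usual bootstrap has worst-case error of exact order $\min\{1,\,t^{-1/4}+t^{1/4}m^{-1/2}\}$, so it needs $m\gg\sqrt t$. Resampling only $\min(t,m)^{2/3}$ classifiers lowers the error to order $\min(t,m)^{-1/3}$, and no method improves on this rate.

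## 1 Introduction

Bagging and Random Forests [Bre96, Bre01] predict by a vote among randomized classifiers. Two runs on the same data therefore have different error rates, and the size of this difference determines how many classifiers are worth training. Lopes [Lop15, Lop19] proposed to measure it by resampling the classifiers of a single run. Theorem 1 of [Lop15] states that, under a first order model with smooth densities, $\sqrt t(\mathrm{Err}_t-\mathrm{err})$ and its bootstrap version have the same normal limit.

This paper determines the accuracy of these approximations for a larger class of ensembles. It also shows that a cheaper form of the bootstrap attains the best accuracy possible.

### 1.1 Motivations

- **Dependence between votes.** In the first order model, two test points with the same vote probabilities always receive the same vote. Even random linear classifiers need not behave this way, and the variance of $\mathrm{Err}_t$ depends on how votes at different points are correlated.
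- **Finite held-out sets.** In practice, error rates are computed on $m$ held-out points. Only the points with a nearly tied vote carry information about the fluctuations, and they become scarce as $t$ grows.
- **Choosing a method.** Consistency alone cannot distinguish between resampling schemes. That requires rates and lower bounds.

### 1.2 Problem setup

**Ensembles.** The training set is fixed throughout. A test point $(X,Y)$ lies in $\mathcal X\times\{1,\dots,k\}$, with $k\ge2$. The classifiers are $Q_i(x)=Q(x,\xi_i)$, where $Q$ is jointly measurable and the $\xi_i$ are i.i.d. with law $P$, independent of $(X,Y)$. We often suppress the argument $\xi$. Put $\vartheta_j(x)=P(Q(x)=j)$.

**Error rates.** Let $N_j(x)$ count the votes for class $j$ among $Q_1(x),\dots,Q_t(x)$. As in [Lop15], ties are errors:
$$\ell_t(x,y)=1\Big\{N_y(x)\le\max_{l\ne y}N_l(x)\Big\},\qquad \mathrm{Err}_t=\mathbb E[\ell_t(X,Y)\mid\xi_1,\dots,\xi_t].$$

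**Margins.** The *rival* $r(x,y)$ is the smallest maximizer of $\vartheta_l(x)$ over $l\ne y$. For any triple $z=(x,y,r)$ with $r\neq y$, put
$$V(z)=1\{Q(x)=y\}-1\{Q(x)=r\},\qquad M(z)=\vartheta_y(x)-\vartheta_r(x).$$
When $r$ is the rival, these are the raw margin and the margin of [Bre01]. Let $\nu$ be the law of $(X,Y,r(X,Y))$. The infinite ensemble has error $\mathrm{err}=\nu(M\le0)$, and the object to be estimated is
$$\mathcal L_t=\mathcal L\big(\sqrt t(\mathrm{Err}_t-\mathrm{err})\big).$$

### 1.3 Contributions

**Optimal rates.** Theorem 1 bounds the errors of the normal and bootstrap approximations to $\mathcal L_t$. It accounts for the resample size, the held-out set and the number of replicates, and it contains Theorem 1 of [Lop15] as a special case. Theorem 2 gives matching lower bounds, which hold already in the first order model.

**A Tanaka representation.** Linearizing $\sqrt t(\mathrm{Err}_t-\mathrm{err})$ leaves a remainder that can have order $t^{-1/4}$, so discarding it cannot give the optimal rates. We instead follow the vote count along curves that cross the decision boundary. A discrete Tanaka formula expresses the main part of the remainder as a sum of conditionally centered terms. Stein's method then shows that their effect on the distribution is only of order $t^{-1/2}$.

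### 1.4 Related work

The closest result is Theorem 3.1 of [Lop19], the published form of [Lop15], which keeps the first order model and gives no rate. For two classes, the bias and variance of $\mathrm{Err}_t$ are studied in [NJ01, CS17, Lop20]. The paper [Lop20] also estimates a parameter in an upper bound on the variance, with root mean squared error $O(\min(m,\sqrt t)^{-1/3})$ for Lipschitz densities. Non-asymptotic bootstrap guarantees are known for regression [LWL20], where the loss is smooth.

With two classes, the first order model reduces to a sample median, for which the relevant exponents are classical. The linearization is due to Bahadur [Bah66], the normal approximation rate $t^{-1/2}$ to Reiss [Rei74], and the bootstrap rate $t^{-1/4}$ to Singh [Sin81]. Smaller resamples are studied in [BGvZ97], and the balance between resample size $t^{2/3}$ and error $t^{-1/3}$ for the median comes from Sakov and Bickel [SB00]. We borrow this idea. The distributional results for the median use an exact binomial formula, which is unavailable for general ensembles.

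The discrete Tanaka identity is standard for random walks. Our use of Stein's method draws on coordinate resampling [Cha08] and on repeated integration by parts for Skorohod integrals, as in [LMS22].

### 1.5 Outline

Section 2 describes the method. Section 3 states the results and gives the main steps of the proof of Theorem 1. The appendices contain the remaining proofs.

### 1.6 Notation and terminology

We write $Pg=\int g\,dP$ and $x^\pm=\max(\pm x,0)$, and take $\operatorname{sgn}0=0$. The Wasserstein distance $d_W$ between laws on $\mathbb R$ is the supremum of the differences between integrals of 1-Lipschitz functions. Restricting to functions bounded by 1 gives $d_{BL}\le d_W$, the metric used in [Lop15].

Unless stated otherwise, positive constants $c,C$ depend only on $k$ and on the number $K$ in Assumption A below. The symbol $O_1(b)$ denotes a random variable whose mean absolute value is at most $Cb$.

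## 2 Method

### 2.1 Bootstrapping $\mathrm{Err}_t$ with fewer classifiers

Suppose we have $m$ held-out points, which are i.i.d. copies of $(X,Y)$ independent of the classifiers. A hat denotes an error rate computed on these points. Fix a resample size $1\le s\le t$.

**For** $b=1,\dots,B$, independently:

- Draw $s$ classifiers with replacement from $Q_1,\dots,Q_t$, and compute the held-out error $\widehat{\mathrm{Err}}{}^*_s$ of their plurality vote.
- Put $w_b=\sqrt s\,(\widehat{\mathrm{Err}}{}^*_s-\widehat{\mathrm{Err}}_t)$.

**Return:** the empirical distribution $\widehat{\mathcal L}$ of $w_1,\dots,w_B$.

**Remarks.** We allow $m=\infty$, meaning that true error rates are used. We also allow $B=\infty$, meaning that $\widehat{\mathcal L}$ is the law of $w_1$ given the classifiers and the held-out set. The choice $s=t$ is the algorithm of [Lop15, Section 2.1.2], centered and scaled as in that paper's theorem. We recommend
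$$s=\lceil (t\wedge m)^{2/3}\rceil,\qquad B\ge s. \tag{1}$$
This choice involves no unknown constants, and each replicate reads $sm$ stored votes instead of $tm$.

### 2.2 Extrapolation

The same output estimates $\mathcal L_{t'}$ for larger ensemble sizes $t'$. Thus the values $w_b/\sqrt{t'}$ predict the fluctuations of an ensemble that has not yet been trained. This is the rescaling proposed in [Lop15], and (4) below bounds its error.

## 3 Main Result

### 3.1 A regularity condition at the decision boundary

Let $\Gamma(x)$ be the largest coordinate of $\vartheta(x)$ minus the third largest, with $\Gamma=\infty$ when $k=2$. Fix $K\ge2$ and $\tau\ge0$, and put $a=1/K$.

**Assumption A.** There are a measure space $(\Omega,\lambda)$ with $\lambda(\Omega)\le K$, and a jointly measurable family of triples $z_{\omega,u}$ indexed by $\Omega\times[-a,a]$, with the following properties.

(i) For all $\omega,u,u'$,
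$$|M(z_{\omega,u})-u|\le K\tau,\qquad P|V(z_{\omega,u})-V(z_{\omega,u'})|\le K(|u-u'|+\tau),$$
and $V(z_{\omega,u})$ takes each of the values $\pm1$ with probability at least $1/K$.

(ii) If $\nu_0$ is the image of $\lambda(d\omega)\,du$ under $(\omega,u)\mapsto z_{\omega,u}$, then
$$|\nu-\nu_0|(|M|\le\varepsilon)\le K(\varepsilon^2+\tau)\quad\text{for }0<\varepsilon\le a.$$

(iii) $\mathbb P(\Gamma(X)\le\varepsilon)\le K(\varepsilon^2+\tau)$ for $0<\varepsilon\le a$.

In words, the test distribution near the boundary is approximately a mixture of curves that cross it. Along these curves, a random classifier changes its vote at a bounded rate. Three-way near ties are rare.

The first order model of [Lop15] has $Q(x)=j$ when a uniform variable falls in the $j$th of $k$ consecutive intervals of lengths $\vartheta_1(x),\dots,\vartheta_k(x)$. In that model we may replace $X$ by $\vartheta(X)$, since this changes no vote.

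**Proposition 1.** *Assumption A holds with $\tau=0$ and some $K$ in each of the following cases.*

*(a) The first order model holds, and in each class $\vartheta(X)$ has a Lipschitz density on the simplex. This includes Assumption 1 of [Lop15, Lop19]. Here $K$ depends only on $k$ and the Lipschitz constants.*

*(b) The feature space is $\mathbb R^d$, and in each class $X$ has a compactly supported Lipschitz density. The map $\vartheta$ is $C^2$, and $P(Q(x)\ne Q(x'))\le L\|x-x'\|$ for some $L$. Whenever $j_0,\dots,j_n$, with $n\in\{1,2\}$, are distinct maximizers of $\vartheta(x)$, the vectors $\nabla(\vartheta_{j_i}-\vartheta_{j_0})(x)$, $1\le i\le n$, are linearly independent.*

**Remarks.** The proof is in Appendix D. The slack $\tau$ permits discrete margins, as occur when only finitely many classifiers are possible. An example is the binary case of (a) with the uniform variable rounded to a grid of mesh $\tau$.

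Smooth densities for $\vartheta(X)$ alone do not give a normal limit. Let $k=2$, $Y=1$, and $X$ be uniform on $[0,1]$. Let a classifier vote 1 when $x$ exceeds a uniform threshold, with independent thresholds for $x\le1/2$ and $x>1/2$. Then $\vartheta_1(X)$ is uniform. For odd $t$, however, $\mathrm{Err}_t-\mathrm{err}=(W-\frac12)^+-(W'-\frac12)^-$ for independent sample medians $W,W'$. The limit law has an atom of mass $1/4$.

### 3.2 Rates of bootstrap approximation

Define
$$\psi(\xi)=-\int V(z_{\omega,0})\,\lambda(d\omega),\qquad\sigma^2=\operatorname{var}\psi(\xi_1),\qquad\rho_s=\min\Big\{s^{-1/4},\frac1{\sigma\sqrt s}\Big\},$$
with $\rho_s=s^{-1/4}$ if $\sigma=0$. Note that $|\psi|\le K$, $|P\psi|\le K^2\tau$, and $s^{-1/2}\le K\rho_s$.

**Theorem 1** (Normal and bootstrap approximation). *Suppose Assumption A holds, $1\le s\le t$, and $t\tau\le1$. Then*
$$d_W\big(\mathcal L_t,N(0,\sigma^2)\big)\le C\rho_t, \tag{2}$$
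*and for all $m,B\in\{1,2,\dots,\infty\}$,*
$$\mathbb E\,d_W\big(\widehat{\mathcal L},N(0,\sigma^2)\big)\le C\Big(\rho_s+\frac{s^{1/4}}{\sqrt{t\wedge m}}+\frac1{\sqrt B}\Big). \tag{3}$$
*In particular, if $\sigma>0$ and $s,B$ satisfy (1), then for every $t'\ge t$ with $t'\tau\le1$,*
$$\mathbb E\,d_W(\widehat{\mathcal L},\mathcal L_{t'})\le C\sigma^{-1}(t\wedge m)^{-1/3}. \tag{4}$$

Taking $s=t$ and $m=B=\infty$ in the setting of Proposition 1(a) recovers both assertions of [Lop15, Theorem 1], including the case $\sigma=0$. Also, since $|x|$ is 1-Lipschitz, the estimate $\sqrt{\pi/2}\int|x|\,d\widehat{\mathcal L}$ of $\sigma$ has mean absolute error bounded as in (3).

For the lower bounds, let $\mathcal M$ be the following family of binary problems. The label is independent of $X$, with $\mathbb P(Y=1)=3/4$, and $Q(x,\xi)=1$ exactly when $\xi\le x$. The variables $X$ and $\xi$ have $C^1$ densities $f_X,f_\xi:[0,1]\to[1/2,2]$ with derivatives bounded by 1. The *uniform model* is $f_X=f_\xi=1$.

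**Theorem 2** (Optimality). *Every member of $\mathcal M$ is a first order model satisfying Assumption A with $\tau=0$, an absolute constant $K$, and $\sigma\ge1/16$. There are absolute constants $c,n_0>0$ such that the following hold.*

*(a) In the uniform model, $d_W(\mathcal L_t,N(0,\sigma^2))\ge ct^{-1/2}$ for all even $t$.*

*(b) In the uniform model, for $n_0\le s\le t$ and all $m,B$,*
$$\mathbb E\,d_W(\widehat{\mathcal L},\mathcal L_t)\ge c\min\{1,\ s^{1/4}(t\wedge m)^{-1/2}\}.$$

*(c) If $t\wedge m\ge n_0$, then every estimator $\widetilde{\mathcal L}$ based on the functions $Q_1,\dots,Q_t$ and the held-out set, possibly randomized, satisfies*
$$\sup_{\mathcal M}\mathbb E\,d_{BL}(\widetilde{\mathcal L},\mathcal L_t)\ge c\,(t\wedge m)^{-1/3}.$$

**Remarks.** The choice (1) is therefore minimax rate optimal in both metrics when $\sigma$ is bounded away from zero. For $s=t\to\infty$ and $B\to\infty$, the worst-case expected Wasserstein error tends to zero if and only if $m/\sqrt t\to\infty$.

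We do not claim these rates in Kolmogorov distance or for out-of-bag estimates. As with the assumptions of [Lop15], we have not verified Assumption A for Breiman's algorithm on an arbitrary training set.

### 3.3 Votes along a curve

Theorem 1 is trivial for an ensemble or resample of size 1. From now on, assume $2\le s\le t$ and $s\tau\le1$. Let $P_t$ be the empirical law of $\xi_1,\dots,\xi_t$, and let $\mathbb E^*$ and $\mathcal L^*$ be conditional on these variables. Draw $\xi_1^*,\dots,\xi^*_s$ independently from $P_t$. Write $\ell^*_s$ and $\mathrm{Err}^*_s$ for the loss and the true error of their vote.

To prove (2) and (3) together, the intermediate results allow $t=\infty$, with $P_\infty=P$ and $1/t=0$. In that case the resample is a fresh ensemble of size $s$.

Attach an independent uniform variable $U_i\in(0,1)$ to each draw, and put $\zeta_i=(\xi_i^*,U_i)$. When applied to a function of $(\xi,U)$, both $P$ and $P_t$ also integrate over $U$.

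Fix $\omega$ and drop it from the notation. With $\eta=a/s$, define for $u\in[j\eta,(j+1)\eta]$ and $-s\le j<s$,
$$v_u(\xi,U)=\begin{cases}V(z_{j\eta}),&u<(j+U)\eta,\\ V(z_{(j+1)\eta}),&u\ge(j+U)\eta,\end{cases}\qquad D_u(\xi)=\frac{|V(z_{(j+1)\eta})-V(z_{j\eta})|}{\eta}.$$
At grid points, either adjacent cell may be used for $D_u$. Assumption A(i) gives $P(v_u=1)\wedge P(v_u=-1)\ge1/K$, and
$$\begin{gathered}|Pv_u-u|+P|v_u-V(z_u)|\le C/s,\qquad P|v_u-v_{u'}|\le C(|u-u'|+1/s),\\ 0\le D_u\le Cs,\qquad PD_u\le C.\end{gathered} \tag{5}$$

Put
$$v_{i,u}=v_u(\zeta_i),\qquad S_u=\sum_{i=1}^sv_{i,u},\qquad S_{i,u}=S_u-v_{i,u},$$
$$\mu_u=P_tv_u,\qquad q_u=P_tv_u^2,\qquad\kappa_u=P_tD_u.$$
Almost surely, the step functions $v_i$ have no common jumps and no jump at 0. Averaging over $\zeta_i$ gives the following identities between measures in $u$:
$$\mathbb E^*dv_i=d\mu,\qquad\mathbb E^*d(v_i^2)=dq,\qquad\mathbb E^*|dv_i|=\kappa\,du. \tag{6}$$
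Since $v_i^2=|v_i|$, we have $|d(v_i^2)|\le|dv_i|$. Hence $|d\mu|$ and $|dq|$ are both at most $\kappa\,du$.

Below, $\iint$ means integration over $u\in[-a,a]$ and then against $\lambda(d\omega)$.

### 3.4 A Tanaka representation

Define
$$H_u=\tfrac12(\operatorname{sgn}u-\operatorname{sgn}S_u),\qquad H_{i,u}=\tfrac12(\operatorname{sgn}u-\operatorname{sgn}S_{i,u}),\qquad I_{i,u}=\tfrac121\{S_{i,u}=0\}.$$
For an integer $x$ and $v\in\{-1,0,1\}$,
$$|x+v|=|x|+v\operatorname{sgn}x+v^21\{x=0\}.$$
Summing the changes in $|S_u|$ over all jumps therefore gives
$$|S_a|-|S_{-a}|=\sum_i\int\big[\operatorname{sgn}(S_i)\,dv_i+2I_i\,d(v_i^2)\big].$$
Also, $\sum_i\int\operatorname{sgn}(u)\,dv_i=S_a+S_{-a}-2S_0$. Subtracting, we obtain
$$\sum_i\int\big[H_i\,dv_i-I_i\,d(v_i^2)\big]=-S_0-S_a^-+S_{-a}^+. \tag{7}$$

Now let
$$\psi_i=\psi(\xi_i^*)-P_t\psi,\qquad R_i=\iint\big[H_i\,(d\mu-dv_i)-I_i\,(dq-d(v_i^2))\big],$$
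$$R=s^{-1/2}\sum_iR_i,\qquad T=s^{-1/2}\sum_i\psi_i+R.$$
The functions $H_i$ and $I_i$ do not depend on $\zeta_i$. By (6), each $R_i$ has mean zero under $\mathbb E^*$, *conditionally on all the other draws*. Since $\int S_0\,d\lambda=-\sum_i\psi(\xi_i^*)$, integrating (7) gives the exact formula
$$T+\sqrt s\,P_t\psi=\frac1{\sqrt s}\sum_i\iint(H_i\,d\mu-I_i\,dq)+\frac1{\sqrt s}\int(S_a^--S_{-a}^+)\,d\lambda. \tag{8}$$

The next two propositions are proved in Appendix A and Section 3.6, respectively.

**Proposition 2** (Representation). *We have*
$$\sqrt s(\mathrm{Err}^*_s-\mathrm{err})=T+\sqrt s\,P_t\psi+O_1(s^{-1/2}+s^{1/4}t^{-1/2}),$$
*and $\mathbb E\int|\ell_s^*-1\{M\le0\}|\,d\nu\le Cs^{-1/2}$.*

**Proposition 3** (Normal approximation of $T$). *We have $\mathbb ER^2\le Cs^{-1/2}$ and*
$$\mathbb E\,d_W\big(\mathcal L^*(T),N(0,\sigma^2)\big)\le C\rho_s.$$

### 3.5 Concluding the proof of Theorem 1

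First apply the propositions to a fresh ensemble of size $t$, drawn from $P_\infty=P$. Since $\sqrt t\,|P\psi|\le Ct^{-1/2}$, they give (2). They also give
$$\mathrm{Err}_t-\mathrm{err}=P_t\psi+O_1(t^{-3/4}).$$
Next apply Proposition 2 to the resample and subtract. Because $\sqrt s\,t^{-3/4}\le s^{1/4}t^{-1/2}$,
$$\sqrt s(\mathrm{Err}^*_s-\mathrm{Err}_t)=T+O_1(s^{-1/2}+s^{1/4}t^{-1/2}).$$

Given the ensemble and the resample, $\widehat{\mathrm{Err}}{}^*_s-\widehat{\mathrm{Err}}_t$ has mean $\mathrm{Err}^*_s-\mathrm{Err}_t$ and variance at most $m^{-1}\int|\ell_s^*-\ell_t|\,d\nu$. The second assertion of Proposition 2, applied to both losses, bounds the expectation of this variance by $C/(m\sqrt s)$. Thus
$$w_1=T+O_1\big(s^{-1/2}+s^{1/4}(t\wedge m)^{-1/2}\big).$$
This couples $w_1$ with $T$, conditionally on the ensemble and the held-out set. The conditional law of $T$ is still $\mathcal L^*(T)$, so Proposition 3 gives (3) for $B=\infty$.

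For finite $B$, conditionally couple each $w_b$ optimally with an $N(0,\sigma^2)$ variable, independently over $b$. The additional error is the expected distance between this normal law and an empirical law of size $B$. If $F$ is its distribution function, that distance is at most $B^{-1/2}\int\sqrt{F(1-F)}\le CB^{-1/2}$. This proves (3). Finally, (4) follows from (2), (3) and $\sigma\le K$. ∎

### 3.6 Proof of Proposition 3

Put $S^\circ_u=\sum_{i\ge3}v_{i,u}$ and
$$\Lambda=1+s\iint1\{|S_u^\circ|\le3\}\,\kappa_u\,du,\qquad\Xi=\iint|H_{1,u}|\,\kappa_u\,du. \tag{9}$$
Neither variable depends on $\zeta_1$, and $\Lambda$ does not depend on $\zeta_2$. Lemma 2 in Appendix C shows that $\mathbb E\Lambda^2\le C$ and $\mathbb E\,\Xi^2\le C/s$. Hence
$$\Theta:=\mathbb E^*[\Xi\Lambda]+s^{-1/2}\,\mathbb E^*\Lambda^2\quad\text{satisfies}\quad\mathbb E\Theta\le Cs^{-1/2}. \tag{10}$$

**Replacing draws.** A superscript $[1]$ means that $\zeta_1$ is replaced by a conditionally independent copy. A superscript $[12]$ means that $\zeta_2$ is replaced as well.

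If $|S_u^\circ|\ge4$, then every $S_{i,u}$, in each of the three samples, has the sign of $S_u^\circ$. At such $u$, the replacements leave $H_{i,u}$ and $I_{i,u}$ unchanged. They change the last term of (8) by at most $C/\sqrt s$. Therefore (8) implies
$$|T-T^{[1]}|+|T^{[1]}-T^{[12]}|+|R-R^{[1]}|\le C\Lambda/\sqrt s. \tag{11}$$
The same observation, together with (6) and the bound $I_{1,u}\le|H_{1,u}|$ for $u\ne0$, gives two further facts.

- Given all variables except $\zeta_1$, the variable $R_1$ has mean zero and mean absolute value at most $4\Xi$.
- Given all variables except $\zeta_2$, the variable $R_2-R_2^{[1]}$ has mean zero and mean absolute value at most $C\Lambda/s$.

By symmetry and the first fact,
$$\mathbb E^*R^2=\sqrt s\,\mathbb E^*[R_1(R-R^{[1]})]\le C\Theta. \tag{12}$$
This proves the first assertion.

**Stein's equation.** Let $\hat\sigma^2=\mathbb E^*\psi_1^2$ and $d=d_W(\mathcal L^*(T),N(0,\hat\sigma^2))$. Suppose that $\hat\sigma>0$. By [CGS11, Lemma 2.4] and scaling,
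$$d\le\sup_f\big|\mathbb E^*[Tf(T)-\hat\sigma^2f'(T)]\big|,$$
where $|f'|\le1/\hat\sigma$ and $f'$ is $2/\hat\sigma^2$-Lipschitz. For such an $f$, conditional centering gives
$$\mathbb E^*[Tf(T)]=\sqrt s\,\mathbb E^*\big[(\psi_1+R_1)\big(f(T)-f(T^{[1]})\big)\big].$$

By (11) and the first fact, the term containing $R_1$ is at most $C\Theta/\hat\sigma$ in absolute value. In the term containing $\psi_1$, replace the difference by $(T-T^{[1]})f'(T^{[1]})$. The error is at most
$$C\hat\sigma^{-2}s^{-1/2}\,\mathbb E^*|\psi_1|\;\mathbb E^*\Lambda^2\le C\Theta/\hat\sigma.$$

It remains to multiply the identity
$$\sqrt s(T-T^{[1]})=\psi_1+R_1-(\psi_1^{[1]}+R_1^{[1]})+\sum_{i\ge2}(R_i-R_i^{[1]})$$
by $\psi_1f'(T^{[1]})$ and take $\mathbb E^*$. The first term gives $\hat\sigma^2\mathbb E^*f'(T)$. The second contributes at most $C\,\mathbb E^*\Xi/\hat\sigma\le C\Theta/\hat\sigma$ in absolute value. The third gives zero, since its other factors do not depend on $\zeta_1$.

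By symmetry and the second fact, the final sum gives
$$(s-1)\,\mathbb E^*\Big[\psi_1\big(R_2-R_2^{[1]}\big)\big(f'(T^{[1]})-f'(T^{[12]})\big)\Big].$$
Bound the last factor by $C\Lambda/(\hat\sigma^2\sqrt s)$, and integrate first over $\zeta_2$ and then over $\zeta_1$. The result is again at most $C\Theta/\hat\sigma$ in absolute value. We conclude that
$$d\le C\Theta/\hat\sigma. \tag{13}$$

**Replacing $\hat\sigma$ by $\sigma$.** For every value of $\hat\sigma$, (12) gives $d\le\mathbb E^*|T|+\hat\sigma\le2\hat\sigma+C\sqrt\Theta$. Use this when $\hat\sigma\le\sqrt\Theta$, and (13) otherwise, to get $d\le C\sqrt\Theta$.

If $\sigma>0$, we also have
$$d\le C\big(\Theta/\sigma+|\hat\sigma-\sigma|\big).$$
This follows from (13) when $\hat\sigma\ge\sigma/2$. Otherwise it follows from $\sqrt\Theta\le\Theta/\sigma+\sigma\le\Theta/\sigma+2|\hat\sigma-\sigma|$.

Since $|\psi-P\psi|\le2K$, we have $\mathbb E|\hat\sigma^2-\sigma^2|\le2K\sigma t^{-1/2}+\sigma^2/t$. Hence $\mathbb E|\hat\sigma-\sigma|\le Ct^{-1/2}\le C\rho_s$. Together with (10), these bounds give $\mathbb Ed\le C\rho_s$. The proof is completed by $d_W(N(0,\hat\sigma^2),N(0,\sigma^2))\le|\hat\sigma-\sigma|$. ∎

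## 4 Appendix

## A Representation error is negligible

*Proof of Proposition 2.* After enlarging constants, the bounds in Assumption A(ii) and (iii) hold for all $\varepsilon>0$. Parts (i) and (ii) also give $\nu(|M|\le\varepsilon)\le C(\varepsilon+\tau)$. Integrating these bounds against $2cs\varepsilon e^{-cs\varepsilon^2}d\varepsilon$ yields
$$\mathbb Ee^{-cs\Gamma(X)^2}+\int e^{-csM^2}d|\nu-\nu_0|\le\frac Cs,\qquad\int e^{-csM^2}d\nu\le\frac C{\sqrt s}. \tag{14}$$

**Reduction to two classes.** Let $r=r(x,y)$, and let $N^*_j$ be the vote counts of the resample at $x$. The loss $\ell_s^*$ differs from $1\{N^*_y\le N^*_r\}$ only if $N^*_r<N^*_y\le N^*_l$ for a third class $l$.

The numbers $\vartheta_y,\vartheta_r,\vartheta_l$ include the largest coordinate of $\vartheta(x)$, so their range is at least $\Gamma(x)$. Since $\vartheta_l\le\vartheta_r$, this range equals one of $\vartheta_r-\vartheta_y$, $\vartheta_y-\vartheta_l$ and $\vartheta_r-\vartheta_l$. In each case the corresponding difference of counts is nonpositive. By Lemma 1(b), the two losses differ with probability at most $ke^{-cs\Gamma(x)^2}$.

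For any triple $z=(x,y,r)$, put $J(z)=1\{N_y^*\le N_r^*\}-1\{M(z)\le0\}$. Lemma 1(b) gives $\mathbb E|J(z)|\le e^{-csM(z)^2}$. Now (14) proves the second assertion of the proposition, and also shows that
$$\mathrm{Err}_s^*-\mathrm{err}=\iint J(z_u)\,du+O_1(1/s).$$

**Passing to the step functions.** We use the function $p_u=s^{-1/2}e^{-csu^2}$ from Lemma 1, which satisfies $\int p_u\,du\le C/s$.

Let $n_u$ count the draws for which $v_u$ differs from $V(z_u)$. The first indicator in $J(z_u)$ can differ from $1\{S_u\le0\}$ only if $|S_u|\le2n_u$. By (5) and Lemma 1(c) with $G=4n_u$,
$$\mathbb P(|S_u|\le2n_u)\le\sum_{b\in\mathbb Z}e^{-2|b|}\,\mathbb E\big[1\{S_u=b\}e^{4n_u}\big]\le Cp_u.$$
The second indicator differs from $1\{u\le0\}$ only if $|u|\le K\tau$. Finally, for $u\neq0$,
$$1\{S_u\le0\}-1\{u\le0\}=H_u+\tfrac121\{S_u=0\},$$
and $\mathbb P(S_u=0)\le Cp_u$. Consequently,
$$\mathrm{Err}_s^*-\mathrm{err}=\iint H\,du+O_1(1/s). \tag{15}$$

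**Replacing $du$ by $d\mu$.** The function $\delta_u=u-\mu_u+\mu_0$ is continuous and piecewise linear, with $\delta_0=0$ and $|\delta_u|\le3$. Integrate $\int H\,d\delta$ by parts. By (19) below, the endpoint terms are $O_1(e^{-cs})$.

The jump of $H$ at 0 contributes nothing. Every other jump has size at most 1, and occurs when some $v_i$ jumps with $|S_i|\le1$. Thus (6) gives
$$\mathbb E\Big|\int H\,d\delta\Big|\le Ce^{-cs}+s\int\mathbb E\big[1\{|S_u|\le2\}\,\kappa_u|\delta_u|\big]\,du.$$
By Lemma 2(c), the last term is at most $Cs\int p_u(1/s+\sqrt{|u|/t})\,du$. Therefore
$$\iint H\,du=\iint H\,d\mu+O_1(s^{-1}+s^{-1/4}t^{-1/2}). \tag{16}$$

**Comparison with (8).** Both $H_i-H$ and $I_i$ vanish unless $|S_u|\le1$, which implies $|S_u^\circ|\le3$. Hence the first term on the right of (8) differs from $\sqrt s\iint H\,d\mu$ by at most $C\Lambda/\sqrt s$. This is $O_1(s^{-1/2})$ by Lemma 2(a). The second term is $O_1(\sqrt s\,e^{-cs})$ by (19). Combining these facts with (15) and (16) completes the proof. ∎

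## B Lower bounds

*Proof of Theorem 2.* Let $F_\xi$ be the distribution function of $\xi$. Then $\vartheta_1=F_\xi$, and the first order model holds with uniform variable $F_\xi(\xi)$. In each class, $\vartheta_1(X)$ has density $f=(f_X/f_\xi)\circ F_\xi^{-1}$, whose derivative is bounded by an absolute constant. So Proposition 1(a) applies.

The construction in Appendix D gives two curves, with masses $\frac38f(\frac12)$ and $\frac18f(\frac12)$. Their votes at $u=0$ are opposite fair signs. Thus
$$\sigma=\tfrac14f(\tfrac12)\in[\tfrac1{16},1]. \tag{17}$$

**Part (a).** In the uniform model, $N_1(X)$ is uniform on $\{0,\dots,t\}$. For even $t$, each label is misclassified at $t/2+1$ of these values. Since $\mathrm{err}=1/2$, the law $\mathcal L_t$ has mean $\sqrt t/(2t+2)$. This is a lower bound for its distance from any centered law.

**Part (b).** For a centered nonzero variable $Z$ and a constant $b$, Jensen's and Hölder's inequalities give
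$$\mathbb E|Z+b|\ge\tfrac12\mathbb E|Z|\ge\tfrac12(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}. \tag{18}$$

Let $\alpha(j,y)$ be the value of $\mathbb E^*\ell_s^*-\ell_t$ at a point with label $y$ and $N_1=j$. For $j\le t/2$ we have $\alpha(j,1)\le0$. For $j>t/2$,
$$\alpha(j,1)=\mathbb P\big(\mathrm{Bin}(s,j/t)\le s/2\big),\qquad\alpha(j,2)=-\mathbb P\big(\mathrm{Bin}(s,j/t)<s/2\big).$$
Let $\mathcal J$ be the set of integers in $(t/2,\,t/2+t/\sqrt s]$, so that $|\mathcal J|\ge t/(2\sqrt s)$. For large $s$, the central limit theorem for $\mathrm{Bin}(s,\frac12+s^{-1/2})$ and monotonicity give $\alpha(j,1)\ge c$ on $\mathcal J$. Hence $\bar\alpha_j:=\frac34\alpha(j,1)+\frac14\alpha(j,2)\ge c/2$ there.

Let $\bar w$ be the mean of $w_1$ given the ensemble and the held-out set. It equals $\sqrt s$ times the held-out average of $\alpha$. By Jensen's inequality, $\mathbb E\,d_W(\widehat{\mathcal L},N(0,\sigma^2))\ge\mathbb E|\bar w|$ for every $B$. We bound $\mathbb E|\bar w|$ in two ways.

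First, the probabilities $\Pi_j=\mathbb P(N_1(X)=j\mid\xi_1,\dots,\xi_t)$ are uniform spacings. They can be represented as $E_j/\sum_{l=0}^tE_l$, with i.i.d. standard exponential variables $E_l$, and are independent of the denominator. Averaging over the held-out set gives
$$\mathbb E|\bar w|\ge\frac{\sqrt s}{t+1}\,\mathbb E\Big|\sum_j\bar\alpha_jE_j\Big|\ge\frac{c\sqrt s}{t}\,|\mathcal J|^{1/2}\ge cs^{1/4}t^{-1/2}.$$
Here we used (18) for $Z=\sum_j\bar\alpha_j(E_j-1)$, which satisfies $\mathbb EZ^4\le9(\mathbb EZ^2)^2$.

Second, suppose $m<\infty$. The beta variable $\Pi=\sum_{j\in\mathcal J}\Pi_j$ satisfies $\mathbb E\Pi\ge1/(4\sqrt s)$ and $\mathbb E\Pi^2\le2(\mathbb E\Pi)^2$. By the Paley–Zygmund inequality, $\Pi\ge1/(8\sqrt s)$ with probability at least $1/8$.

Condition on such an ensemble. At a held-out point, $\alpha\ge c$ with probability at least $3\Pi/4$, and $\alpha\le0$ with probability at least $1/4$. The centered sum of the $m$ values therefore has variance $\gamma\ge cm/\sqrt s$. Its fourth moment is at most $3\gamma^2+4\gamma$, so the right side of (18) is at least $c\min(\gamma,\sqrt\gamma)$. It follows that
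$$\mathbb E|\bar w|\ge c\min\{1,s^{1/4}m^{-1/2}\}.$$

These two bounds prove (b) with $N(0,\sigma^2)$ in place of $\mathcal L_t$. By (2), changing the target costs at most $Ct^{-1/2}$, which is absorbed once $s\ge n_0$.

**Part (c).** We use the usual two-point argument for density estimation [Tsy09]. Choose a smooth even function $\phi$ supported in $[-\frac12,\frac12]$, with $\int\phi=0$, $\phi(0)>0$, $|\phi|\le\frac12$ and $|\phi'|\le1$. Put $h=(t\wedge m)^{-1/3}$.

Starting from the uniform model, replace $f_\xi$ if $t\le m$, and $f_X$ otherwise, by
$$1+h\,\phi\big((x-\tfrac12)/h\big).$$
The new model belongs to $\mathcal M$. The Kullback–Leibler divergence of its observations from those of the uniform model is at most $(t\wedge m)h^3\int\phi^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The median of $\xi$ remains $1/2$, so (17) shows that $\sigma$ changes by at least $ch$. Testing against $\cos x$ shows that the two normal limits are at least $ch$ apart in $d_{BL}$. By (2), the two laws $\mathcal L_t$ are at least $ch-Ct^{-1/2}\ge ch/2$ apart when $t\wedge m\ge n_0$.

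Integrate the triangle inequality against the common part of the two laws of the observations, which has mass at least $1/2$. One of the two risks is then at least $ch/8$. ∎

## C Technical lemmas

We use the setting of Section 3.3. Expectations here are over both the ensemble and the resample.

**Lemma 1** (Exponential and local bounds). *Let $G=\sum_{i=1}^sg(\zeta_i)+P_th$, where $g$ and $h=h(\xi)$ are deterministic functions with $|g|\le A$ and $|h|\le As$. Put $\mathsf v(G)=sPg^2+Ph^2/t$. The following hold, with constants that may also depend on $A$.*

*(a) $\mathbb Ee^G\le\exp\{\mathbb EG+C\mathsf v(G)\}$.*

*(b) If $|g|\le1$ and $Pg\ge0$, then $\mathbb P(\sum_ig(\zeta_i)\le0)\le e^{-cs(Pg)^2}$.*

*(c) With $p_u=s^{-1/2}e^{-csu^2}$, for every integer $b$,*
$$\mathbb E\big[1\{S_u=b\}e^G\big]\le Cp_u\exp\{|b|+\mathbb EG+C\mathsf v(G)\}.$$

*Proof.* (a) For independent variables $W_j$ bounded by a constant, the inequality $e^x\le1+x+Cx^2$ gives
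$$\mathbb E\exp\sum_jW_j\le\exp\sum_j(\mathbb EW_j+C\,\mathbb EW_j^2).$$
This settles the case $t=\infty$. Otherwise, put $\tilde g(\xi)=\int_0^1e^{g(\xi,U)}dU-1$. Then
$$\mathbb E^*e^G=(1+P_t\tilde g)^se^{P_th}\le\exp\{P_t(s\tilde g+h)\}.$$
Apply the same bound to $W_j=(s\tilde g+h)(\xi_j)/t$, which is bounded because $s\le t$. The claim follows from $P\tilde g\le Pg+CPg^2$ and $P\tilde g^2\le CPg^2$.

(b) Apply (a) to $G=-\theta(Pg)\sum_ig(\zeta_i)$, with a small constant $\theta>0$, and use Markov's inequality.

(c) Let $n$ be the number of indices in $\{1,\dots,t\}$ that are drawn exactly once. When $t=\infty$, every draw counts as such an index, so $n=s$. For finite $t$, we have $\mathbb En=s(1-1/t)^{s-1}\ge s/e$. Changing one draw changes $n$ by at most 2, so the Efron–Stein inequality gives $\operatorname{var}n\le2s$. Chebyshev's inequality then yields $\mathbb E(1+n)^{-1}\le C/s$.

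Condition on the drawn indices, and on all $\xi_j$ and $U_i$ except those belonging to these $n$ draws. The remaining pairs $\zeta_i$ are i.i.d. with law $P\otimes\mathrm{Uniform}(0,1)$. As a function of them, $e^G$ is proportional to $\prod_i\exp\{g(\zeta_i)+h(\xi_i^*)/t\}$.

After reweighting by this product, the pairs remain independent, and $v_u(\zeta_i)$ takes each value $\pm1$ with probability at least $e^{-4A}/K$. Each vote is thus a mixture in which a fair sign has weight at least $c$. Condition on which votes use that component, and apply the central binomial bound. Every atom of their sum then has probability at most $C(1+n)^{-1/2}$.

By the Cauchy–Schwarz inequality and (a),
$$\mathbb E[1\{S_u=b\}e^G]\le C\,\mathbb E[(1+n)^{-1/2}e^G]\le Cs^{-1/2}\exp\{\mathbb EG+C\mathsf v(G)\}.$$
Now apply this inequality to $G'=G-\theta uS_u$, where $0<\theta\le1$. By (5),
$$\mathbb EG'\le\mathbb EG-\theta su^2+C,\qquad\mathsf v(G')\le2\mathsf v(G)+2\theta^2su^2.$$
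Also, $G\le G'+|b|$ when $S_u=b$. A sufficiently small constant $\theta$ proves (c). ∎

In all applications, $A$ depends only on $K$. We record one consequence of (b) and (5):
$$\mathbb P(H_u\ne0)\le Ce^{-csu^2}. \tag{19}$$
Indeed, this is trivial for $|u|\le C/s$. For larger $|u|$, the mean $Pv_u$ has the sign of $u$ and absolute value at least $|u|/2$.

**Lemma 2** (Time spent near a tie). *With $\Lambda,\Xi$ as in (9), and $\delta_u=u-\mu_u+\mu_0$:*

*(a) $\mathbb E\Lambda^2\le C$.*

*(b) $\mathbb E\,\Xi^2\le C/s$.*

*(c) $\mathbb E[1\{|S_u|\le2\}\kappa_u|\delta_u|]\le Cp_u\big(1/s+\sqrt{|u|/t}\big)$.*

*Proof.* (a) Fix one curve and $u<u'$. For $0<\theta\le1$, take
$$G=\kappa_u+\kappa_{u'}-\theta(S_{u'}-S_u).$$
By (5), we have $PD_u^2/t\le C$. It follows that $\mathbb EG\le C-\theta s(u'-u)$ and $\mathsf v(G)\le C+C\theta^2s(u'-u)$.

If $|S_u|$ and $|S_{u'}|$ are at most 5, then $\kappa_u\kappa_{u'}\le e^{10+G}$. For a small constant $\theta$, Lemma 1(c) therefore gives
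$$\mathbb E\big[1\{|S_u|\le5,\ |S_{u'}|\le5\}\kappa_u\kappa_{u'}\big]\le Cp_ue^{-cs(u'-u)}.$$
The integral of the right side over $u<u'$ is at most $C/s^2$. Since $|S_u^\circ|\le3$ implies $|S_u|\le5$, Minkowski's inequality in $\omega$ proves (a).

(b) Lemma 1(a) gives $\mathbb Ee^{\kappa_u}\le C$, so $\|\kappa_u\|_4\le C$. Also, $|H_{1,u}|\le|H_u|+1\{|S_u^\circ|\le3\}$. By (a) and (19),
$$\|\Xi\|_2\le\frac{\|\Lambda\|_2}s+\iint\|\kappa_u\|_4\,\mathbb P(H_u\ne0)^{1/4}\,du\le Cs^{-1/2}.$$

(c) Write $\delta_u=P_th_0$, where $h_0=u-\int_0^1(v_u-v_0)\,dU$. By (5),
$$|h_0|\le3,\qquad|Ph_0|\le C/s,\qquad Ph_0^2\le C(|u|+1/s).$$
Let $\beta=1/s+\sqrt{|u|/t}$. The variables $G_\pm=\kappa_u\pm\delta_u/\beta$ satisfy the conditions of Lemma 1, with $\mathbb EG_\pm\le C$ and $\mathsf v(G_\pm)\le C$. Since $\kappa_u|\delta_u|\le\beta(e^{G_+}+e^{G_-})$, the claim follows from Lemma 1(c). ∎

## D Verifying the boundary condition

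*Proof of Proposition 1.* Constants in this proof depend on the model.

In case (a), identify $x$ with $\vartheta(x)$ in the probability simplex of $\mathbb R^k$. The votes at $x$ and $x'$ differ only if the uniform variable lies between corresponding partial sums of their coordinates. So $P(Q(x)\ne Q(x'))\le C\|x-x'\|$ holds in both cases.

**Three-way ties.** Suppose $k\ge3$. On any fixed compact set, $\{\Gamma\le\varepsilon\}$ has volume $O(\varepsilon^2)$. In case (a), it is covered by finitely many intersections of two transverse slabs of width $O(\varepsilon)$.

In case (b), fix three classes. By the inverse function theorem, the compact set where all three are maximal is covered by finitely many charts in which two of their differences are coordinates. For small $\varepsilon$, these charts also cover the points where all three are within $\varepsilon$ of the maximum. This gives the volume bound. Since the densities are bounded, (iii) follows.

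**Charts.** Fix an ordered pair $(y,r)$, and let $F$ be the set where both classes maximize $\vartheta$. We use charts $\Phi$ on which $(\vartheta_y-\vartheta_r)(\Phi(\omega,u))=u$.

In case (a), take $\Phi(\omega,u)=\omega+\frac u2(e_y-e_r)$, where the $e_j$ are the standard basis vectors. Here $\omega$ lies in the simplex, $\omega_y=\omega_r\ge1/(2k)$, and $|u|\le1/(2k)$. This chart stays in the simplex and has constant Jacobian. It covers every point with rival $r$ and $|M|\le1/(2k)$.

In case (b), cover the part of $F$ in the support of $X$ by finitely many such $C^2$ charts, with bounded domains and bounded derivatives. Take a subordinate smooth partition of unity whose sum is 1 near that set. By compactness, this neighborhood contains every support point with rival $r$ and sufficiently small $|M|$.

In either case, the piece of $\mathbb P(X\in\cdot\,,Y=y)$ assigned to a chart has a bounded Lipschitz density $g(\omega,u)$. Define
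$$z_{\omega,u}=(\Phi(\omega,u),y,r),\qquad\lambda(d\omega)=g(\omega,0)\,d\omega\quad\text{on }\{\omega:\Phi(\omega,0)\in F\}.$$
In dimension zero, $d\omega$ is counting measure. Let $\Omega$ be the disjoint union over all charts and pairs.

**Conditions (i) and (ii).** At $u=0$, both classes have vote probability at least $1/k$. The Lipschitz bounds therefore give (i) on a small fixed interval.

On a chart, the contribution to $\nu-\nu_0$ has density
$$g(\omega,u)\,1\{r(\Phi(\omega,u),y)=r\}-g(\omega,0)\,1\{\Phi(\omega,0)\in F\}.$$
Suppose either indicator is 1. Then at $\Phi(\omega,u)$, both $\vartheta_y$ and $\vartheta_r$ are within $C|u|$ of the largest coordinate. If $\Gamma(\Phi(\omega,u))>C'|u|$ for a sufficiently large $C'$, every other class is below both of them at $u$ and at 0. In that case both indicators are 1.

Thus, within $\{|u|\le\varepsilon\}$, the indicators agree outside a set of volume $O(\varepsilon^2)$. Where they agree, the displayed density is $O(|u|)$. Integrating proves (ii) for small $\varepsilon$. It remains to take $K$ large enough and restrict the curves to $[-1/K,1/K]$.

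In case (a), all the constants depend only on $k$ and the Lipschitz constants, because these also bound the densities. ∎
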